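# Three-Wise Independence Is the Threshold for Cardinality-Constrained Vaccine Design

Claude

*Autonomous unpublished manuscript*

## Abstract

Peptide vaccines can be designed from predicted probabilities that individual peptides are displayed to the immune system. Dai and Gifford obtain a $1-1/e$ approximation for designs of $k$ peptides, and compute their objective by assuming that display events are $k$-wise independent. We determine how far this assumption can be weakened when the designer knows only the individual probabilities and the only constraint is the size of the design. Under pairwise independence, the best deterministic ratio is exactly $1/2$, and no randomized algorithm exceeds $0.628<1-1/e$, whatever its running time. Under three-wise independence, the ratio of their greedy algorithm is still at most $1/2$, but a different polynomial time algorithm attains $1-1/e-\epsilon$ for every monotone concave utility. With unlimited time, the best deterministic ratio is $2/3$ under three-wise independence and $1-\Theta(t^{-3/2})$ under $t$-wise independence.

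## 1 Introduction

A peptide vaccine can activate a person's T cells only if that person's major histocompatibility complex (MHC) molecules display some of its peptides. Dai and Gifford (2023) score a design by the expected value of a concave function of the number of displayed peptides, averaged over a population. The score is submodular, so their greedy algorithm, Optivax-P, finds a $1-1/e$ approximation among designs of size $k$.

Computing this score requires the joint law of the display events, while a calibrated predictor supplies only one probability, or *credence*, per event. Dai and Gifford close this gap by multiplying credences. They consider full independence implausible, and observe that $k$-wise independence is enough. Their designs contain up to 150 peptides, so this remains a strong assumption. In this work we find the least order of independence that supports the same guarantee.

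### 1.1 Our contribution

We give the algorithm only the credences and the promise that the events are $t$-wise independent. Its design is compared with the best design under the true law. The table shows the supremum of the ratios that deterministic algorithms can guarantee over all monotone concave utilities, under a cardinality constraint.

| | $t=1$ | $t=2$ | $t=3$ | $t\ge4$ |
|---|---|---|---|---|
| Unlimited time | $1/k$ | $1/2$ | $2/3$ | $1-\Theta(t^{-3/2})$ |
| Polynomial time, if P ≠ NP | $1/k$ | $1/2$ | $1-1/e$ | $1-1/e$ |

The hardness of beating $1-1/e$ is due to Feige (1998). We prove all the other bounds.

At $t=3$, ignorance of the law costs a factor of $2/3$, and limited computation costs a factor of $1-1/e$. If these losses multiplied, the ratio would be about $0.42$. We show that only the larger loss has to be paid. This requires a different algorithm, since Optivax-P stays below $1-1/e$ for every fixed $t$.

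We also show that, for $t\ge2$, multiplying credences gives the value of every design to relative error $O(t^{-3/2})$, and that this order is optimal. This estimate also applies when similar peptides may not be selected together.

### 1.2 Related work

When all credences are 0 or 1, the problem is concave coverage, for which Barman, Fawzi, and Fermé (2021) give tight ratios. Optimization with known marginals and arbitrary correlations is studied by Agrawal et al. (2010) and Chen et al. (2020). They optimize the worst-case value, whereas our benchmark is allowed to know the law.

Ramachandra and Natarajan (2020) determine the largest possible probability of a union of pairwise independent events. Caragiannis et al. (2021) compare such probabilities with their independent counterparts up to a constant factor. Applying a comparison of this kind to an approximation algorithm loses that factor, which is the loss we avoid. The closest result in spirit is by Gravin and Wang (2024). They show that Myerson's auction keeps a constant fraction of its revenue under three-wise independence, but not under pairwise independence. Our threshold concerns all algorithms and the optimal constant.

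We use several established tools:

- Pipage rounding is due to Ageev and Sviridenko (2004). Optimizing a concave Poissonized objective follows Dughmi, Roughgarden, and Yan (2011).
- Our bounds on unions are instances of classical moment methods (Gallot 1966; Boros and Prékopa 1989).
- Our examples use the correspondence between exchangeable $t$-wise independent events and moment problems (Benjamini, Gurel-Gurevich, and Peled 2012).
- The error estimate uses Fourier smoothing, as in Kane, Nelson, and Woodruff (2010). It is a multiplicative counterpart, for concave functions, of the additive estimates for thresholds in Diakonikolas et al. (2010).

### 1.3 Presentation

Section 2 gives the model and the lower bounds for small $t$. Section 3 describes the algorithm. Section 4 states its guarantees and treats large $t$, and Section 5 discusses what remains open. Each proof appears in Appendix A, preceded by a sketch.

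## 2 Pairwise independence cannot support the $1-1/e$ guarantee

### 2.1 Preliminaries

An instance consists of peptides $\mathcal P$, genotypes $\mathcal M$ with weights $w(m)\ge0$, credences $c_{p,m}\in[0,1]$, a size $k\le|\mathcal P|$, and a nondecreasing concave utility $U$ with $U(0)=0$. The weights, the credences, and the values $U(1),\dots,U(k)$ are given as rational numbers.

A joint law of the display events has *level $t$* if, for each genotype $m$, the events "$m$ displays $p$" have probabilities $c_{p,m}$ and any $t$ of them are independent. Level 1 fixes only the marginals. Let $N_m(S)$ be the number of peptides in $S$ that $m$ displays. The objective is

$$F(S)=\sum_{m\in\mathcal M}w(m)\,\mathbb E\,U(N_m(S)).$$

We write $F^\times$ for this objective under the fully independent law, and $U_T(z)=\min(z,T)$.

**Definition 1.** An algorithm has *ratio $\rho$ at level $t$* if, given only the instance, it returns a set $\hat S$ of size at most $k$ such that
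$$F(\hat S)\ge\rho\max_{|S|\le k}F(S)$$
for every law of level $t$. For a randomized algorithm, the law is fixed in advance and the left side is averaged over the algorithm's coins.

Unless stated otherwise, there are no similarity constraints between peptides.

### 2.2 Low levels of independence limit every algorithm

Two designs with identical credences can have very different values, and the algorithm cannot tell which is better.

**Theorem 1.** *The following hold regardless of running time, even for one genotype and $U=U_1$.*

1. *No deterministic algorithm has ratio greater than $1/k$ at level 1, greater than $1/2$ at level 2, or greater than $2/3$ at level 3.*
2. *No randomized algorithm has ratio greater than $0.628$ at level 2.*

Since $1-1/e>0.632$, pairwise independence is insufficient with or without randomization.

### 2.3 Optivax-P falls short at every fixed level

When it works from credences, Optivax-P repeatedly adds the peptide that increases $F^\times$ the most. It can therefore prefer many unlikely hits to a few certain ones.

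**Theorem 2.** *The ratio of Optivax-P, run on $F^\times$, is at most $1/2$ at level 3. At every level $t$, its ratio is at most*
$$1-\frac1e-\frac1{e\,(t+1)!}.$$

This is consistent with the analysis of Dai and Gifford, which applies whenever the greedy algorithm can evaluate the true objective.

## 3 Methods

### 3.1 Certificates bound the value of a design from below

On $\{0,\dots,k\}$ we can write $U=\sum_{T=1}^k a_TU_T$ with $a_T\ge0$. Explicitly, $a_T=2U(T)-U(T-1)-U(T+1)$ for $T<k$, and $a_k=U(k)-U(k-1)$. Thus $F$ is a sum of *terms* $\mathbb E\min(N_m(S),T)$ with weights $w(m)a_T$. We drop the index $m$ when discussing one term.

A *certificate* for a term is a multilinear polynomial $\Phi$ on $[0,1]^{\mathcal P}$ with two properties:

- Its mixed second derivatives are nonpositive.
- For every $S$ and every law of level 2, $\Phi(\mathbf 1_S)\le\mathbb E\min(N(S),T)$.

We use two certificates, both verified in Appendix A.4. Let $\mu(x)=\sum_p x_pc_p$. The first is tailored to a fractional design $x$. With $\gamma=\min(1,T/\mu(x))$, it is

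$$\Phi(y)=\gamma\mu(y)-\frac{\gamma^2}{4T-2}\sum_{p\ne q}y_py_qc_pc_q, \tag{1}$$

where the sum is over ordered pairs and $\gamma=1$ if $\mu(x)=0$. Its value at $x$ is at least $\frac{3T-2}{4T-2}\min(\mu(x),T)$. This factor is at least $2/3$ for $T\ge2$, so only $T=1$ needs a better certificate.

For $T=1$, let $r_p=c_p/(1-c_p)$ be the odds of display, and let $\tau$ be an exponential random variable with mean 1. The second certificate is

$$\Phi(y)=1-\mathbb E_\tau\prod_p\bigl(1-y_p(1-e^{-\tau r_p})\bigr). \tag{2}$$

When $c_p=1$, we read $1-e^{-sr_p}$ as the indicator of $s>0$. Since $1-z\le e^{-z}$, this certificate is bounded below by the concave function

$$G(y)=1-\mathbb E_\tau\exp\Bigl(-\sum_p y_p(1-e^{-\tau r_p})\Bigr).$$

### 3.2 A concave relaxation absorbs both losses at once

**Algorithm 1.**

1. Over $x\in[0,1]^{\mathcal P}$ with $\sum_p x_p=k$, maximize
$$R(x)=\sum_m w(m)\Bigl[a_1G_m(x)+\frac23\sum_{T\ge2}a_T\min(\mu_m(x),T)\Bigr].$$
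2. Let $\Phi$ be the weighted sum of certificates for all terms. Use (2) for $T=1$, and (1), tailored to this maximizer, for $T\ge2$.
3. While $x$ is not integral, choose two fractional coordinates. Keeping their sum fixed, move to whichever endpoint of the feasible segment has larger $\Phi$.
4. Return the set with indicator vector $x$.

The value of the output is certified using only pairwise independence. The third level is used to limit the value of competing designs, through the following inequality.

**Theorem 3.** *For every set $S$ and every law of level 3,*
$$G(\mathbf 1_S)\ge(1-1/e)\Pr[N(S)\ge1].$$

Equality holds for a single peptide of credence 1. At the other extreme, take many small credences that sum to 1. Then $G$ is only about $1/2$, but three-wise independence keeps the probability of a hit below about $2/3$. Pairwise independence would allow that probability to approach 1.

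## 4 Results

### 4.1 The deterministic lower bounds are attained

**Theorem 4.** *Under a cardinality constraint, there are deterministic algorithms with the following ratios for every monotone concave utility.*

1. *Ratio $1/k$ at level 1 and ratio $1/2$ at level 2, in polynomial time.*
2. *Ratio $1-1/e-\epsilon$ at level 3, in time polynomial in the input size and $1/\epsilon$.*
3. *Ratio $2/3$ at level 3, with unlimited time.*

A law with all credences in $\{0,1\}$ has every level, and such instances include maximum coverage. Unless P = NP, no deterministic polynomial time algorithm approximates maximum coverage within a constant greater than $1-1/e$ (Feige 1998). Hence independence beyond the third level does not improve the best polynomial time ratio.

### 4.2 Multiplying credences gives relative error of order $t^{-3/2}$

**Theorem 5.** *There are absolute constants $C,c>0$ such that the following hold for all $t\ge2$.*

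1. *For every instance, every law of level $t$, and every design $S$,*
$$|F(S)-F^\times(S)|\le Ct^{-3/2}F^\times(S).$$
2. *No algorithm, even with randomization and unlimited time, has ratio greater than $1-ct^{-3/2}$ at level $t$.*

By part 1, maximizing $F^\times$ exactly has ratio $1-O(t^{-3/2})$. Each part therefore shows that the exponent in the other is optimal.

Part 1 also transfers any guarantee for $F^\times$, over any family of designs, to $F$. Dai and Gifford allow a graph of forbidden pairs with maximum degree $\Delta\ge1$. Their Theorem 3 gives Optivax-P ratio $1/(1+\Delta)$ against the best feasible design, and ratio $1/2$ against the best design that is feasible for the square of the graph. Both guarantees hold at level $t$ up to a factor $1-O(t^{-3/2})$, whatever the value of $k$.

## 5 Discussion

For cardinality-constrained design from credences, $k$-wise independence can be weakened to three-wise independence with arbitrarily small loss in the $1-1/e$ guarantee. It cannot be weakened to pairwise independence. These are worst-case results, and we have not tested whether the errors of existing display predictors are close to three-wise independent.

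Two questions remain. We locate the best randomized ratio at level 2 only between $1/2$ and $0.628$. We also do not know whether the two guarantees with similarity constraints can be recovered without loss at a fixed level.

## A Proofs

We write $n^{(j)}=n(n-1)\cdots(n-j+1)$, and call $\mathbb E N^{(j)}$ the $j$th factorial moment of $N$. The point mass at $j$ is $\delta_j$.

### A.1 Proof of Theorem 1

*Proof sketch.* For exchangeable events, $t$-wise independence only fixes the first $t$ moments of their count. We split identical-looking peptides into two blocks. The count in one block is almost never zero, while the count in the other often is.

**Lemma 1.** *Fix $t\ge2$ and $\mu>0$, and let $c_n=\mu/n+O(n^{-2})$. Let $\nu$ be a finitely supported distribution on the nonnegative integers whose factorial moments satisfy $f_j=\mu^j$ for $j<t$ and $f_t\le\mu^t$. For all large $n$, there are $n$ exchangeable, $t$-wise independent events of probability $c_n$ whose count converges in distribution to $\nu$.*

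*Proof.* Draw a count $N$, and let a uniformly random set of $N$ events occur. Any $j$ given events then all occur with probability $\mathbb E N^{(j)}/n^{(j)}$. It therefore suffices to match the factorial moments of $\beta_n=\mathrm{Bin}(n,c_n)$ of orders $0,\dots,t$. These moments are $\mu^j+O(1/n)$. The measure

$$(1-n^{-1/2})\Bigl(\nu+\frac{\mu^t-f_t}{n^{(t)}}\,\delta_n\Bigr)+n^{-1/2}\beta_n$$

matches each of them up to $O(1/n)$.

The matrix $(i^{(j)})_{0\le i,j\le t}$ is triangular and invertible. Changing the masses at $0,\dots,t$ by $O(1/n)$ therefore makes the match exact, including the total mass. These masses are $\Omega(n^{-1/2})$, so they remain nonnegative. The resulting distribution converges to $\nu$. ∎

**Part 1.** Take one genotype of weight 1, the utility $U_1$, and $2k$ peptides of equal credence. The output lies in some $k$-set $A$. Let $O$ be its complement. We make the two blocks independent of each other and choose their laws as follows.

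- At level 1, use credence $1/k$. Make the events in $A$ identical and the events in $O$ disjoint. Then $F(A)=1/k$ and $F(O)=1$.
- At level 2, use credence $1/k$. Apply Lemma 1 with $\frac12\delta_0+\frac12\delta_2$ on $A$ and $\delta_1$ on $O$. Their factorial moments are $(1,1)$ and $(1,0)$. As $k\to\infty$, $F(A)\to1/2$ and $F(O)\to1$.
- At level 3, use credence $2/k$. Apply Lemma 1 with $\frac13\delta_0+\frac23\delta_3$ on $A$ and $\frac23\delta_1+\frac13\delta_4$ on $O$. Their factorial moments are $(2,4,4)$ and $(2,4,8)$. Then $F(A)\to2/3$ and $F(O)\to1$.

**Part 2.** Take $8k$ peptides of credence $1/k$, and choose a $k$-set $O$ uniformly at random. Apply Lemma 1 with $\delta_1$ on $O$. Independently, apply it on the other $7k$ peptides with $\frac18\delta_0+\frac78\delta_8$, whose factorial moments are $(7,49)$. Each choice of $O$ gives a law of level 2 with $F(O)\to1$.

After averaging over $O$, the displayed set is uniform given its size, and it is independent of the algorithm's output. Its size converges in distribution to $\frac18\delta_1+\frac78\delta_9$. An output of at most $k$ peptides thus has no hit with limiting probability at least

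$$\frac18\cdot\frac78+\frac78\Bigl(\frac78\Bigr)^9>0.3724.$$

For large $k$, some fixed $O$ therefore gives ratio below $0.628$. ∎

### A.2 Proof of Theorem 2

*Proof sketch.* We offer a design that covers everyone with certainty, together with slightly more attractive peptides that have a small credence on every genotype. The greedy algorithm takes only the latter.

Use $U_1$ and $k$ genotypes of weight $1/k$. Each genotype has a *specific* peptide, with credence 1 on that genotype and 0 elsewhere. These peptides together have value 1. There are also $k$ *diffuse* peptides, with credence $c=1/(k-1)$ on every genotype.

After $j$ diffuse peptides have been chosen, another one increases $F^\times$ by $c(1-c)^j$. A specific peptide increases it by only $(1-c)^j/k$. Optivax-P therefore returns the diffuse peptides.

At level 3, apply Lemma 1 to the diffuse peptides on each genotype with $\nu=\frac12\delta_0+\frac12\delta_2$, whose factorial moments are $(1,1,0)$. The value of the output tends to $1/2$.

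At level $t$, take $k>t+1$, let $\beta=\mathrm{Bin}(k,c)$, and draw the count from

$$\beta+\eta\sum_{j=0}^{t+1}(-1)^j\binom{t+1}{j}\delta_j,\qquad \eta=\min_{0\le j\le t+1}\frac{\beta(j)}{\binom{t+1}{j}}.$$

This measure is nonnegative, and the added term annihilates polynomials of degree at most $t$. As in Lemma 1, it defines a law of level $t$. Since $\beta(j)\to1/(e\,j!)$, we have $\eta\to1/(e\,(t+1)!)$. The output has value $1-\beta(0)-\eta$, which tends to the stated bound. ∎

### A.3 Proof of Theorem 3

*Proof sketch.* We bound both sides using two statistics: the expected number of hits and a weighted average of the credences. The third moment gives an upper bound on the probability of a hit. A differential equation gives a lower bound on $G$. We then compare the two bounds.

Discard peptides of credence 0, and assume that $S$ is nonempty. Write $N=N(S)$ and

$$\mu=\sum_{p\in S}c_p,\qquad \theta=\frac1\mu\sum_{p\in S}c_p^2.$$

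Note that $\theta\le\max_{p\in S} c_p\le\min(1,\mu)$.

**Lemma 2.** *At level 3, $\displaystyle\Pr[N\ge1]\le\frac{2\mu}{2+\mu-\theta}$.*

*Proof.* For $j\le3$, the factorial moment $f_j$ of $N$ is $j!$ times the $j$th elementary symmetric polynomial of the credences. Thus $f_2=\mu(\mu-\theta)$, and Newton's inequality gives $\mu f_3\le f_2^2$. If $f_2=0$, the claim is the union bound.

Otherwise, Cauchy–Schwarz gives

$$f_2^2\le\mathbb E[N^2(N-1)]\;\mathbb E(N-1)^+=(f_3+2f_2)\,\mathbb E(N-1)^+.$$

It follows that $\mathbb E(N-1)^+\ge\mu f_2/(f_2+2\mu)$. Hence

$$\Pr[N\ge1]=\mu-\mathbb E(N-1)^+\le\frac{2\mu^2}{f_2+2\mu}=\frac{2\mu}{2+\mu-\theta}.\qquad∎$$

Let $g_0(z)=z/(1+z)$ and $g_1(z)=1-e^{-z}$, so that $g_0\le g_1$ for $z\ge0$. Put

$$H=(1-\theta^2)g_0+\theta^2g_1.$$

**Lemma 3.** *We have $G(\mathbf 1_S)\ge g_0(\mu)$. If $\mu\le\sqrt3$, then $G(\mathbf 1_S)\ge H(\mu)$.*

*Proof.* For a credence $c\in(0,1]$ with odds $r$, define

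$$h(s)=\frac{1-e^{-sr}}c,\qquad \Gamma_c(z)=\int_0^\infty e^{-s}\bigl(1-e^{-zh(s)}\bigr)\,ds.$$

Jensen's inequality for $g_1$, with weights $c_p/\mu$, gives

$$G(\mathbf 1_S)\ge\sum_{p\in S}\frac{c_p}{\mu}\,\Gamma_{c_p}(\mu). \tag{3}$$

For $c<1$ we have $h'=(1-ch)/(1-c)$. Integration by parts yields

$$\Gamma_c(z)=z\int_0^\infty e^{-s}h'(s)e^{-zh(s)}\,ds=\frac z{1-c}\bigl(1-\Gamma_c(z)-c\,\Gamma_c'(z)\bigr).$$

In terms of the operator $Lg=czg'+(1-c+z)g$, this says that $L\Gamma_c=z$. The same equation holds for $\Gamma_1=g_1$.

Suppose that a smooth function $g$ satisfies $g(0)=0$ and $Lg\le z$ on $[0,z_0]$. Then $z^{(1-c)/c}e^{z/c}(\Gamma_c-g)$ vanishes at 0 and has nonnegative derivative on $(0,z_0)$. Therefore $\Gamma_c\ge g$ on $[0,z_0]$.

Direct calculation, with the standard bound $e^{-z}\ge(2-z)/(2+z)$, gives

$$Lg_0-z=-\frac{cz^2}{(1+z)^2},\qquad Lg_1-z=(1-c)\bigl(1-(1+z)e^{-z}\bigr)\le\frac{(1-c)z^2}{2+z}.$$

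The first identity shows that $\Gamma_c\ge g_0$ everywhere. With (3), this proves the first claim.

For $g=(1-c^2)g_0+c^2g_1$ we obtain

$$Lg-z\le c(1-c)z^2\Bigl[\frac c{2+z}-\frac{1+c}{(1+z)^2}\Bigr].$$

For $z\le\sqrt3$ this is nonpositive, because $1+c\ge2c$ and $(1+z)^2\le2(2+z)$. Thus $\Gamma_c\ge g_0+c^2(g_1-g_0)$ on $[0,\sqrt3]$. Substitute this into (3) and use $\sum_p(c_p/\mu)c_p^2\ge\theta^2$. ∎

We now compare the bounds. If $\mu\ge e-1$, then $G(\mathbf 1_S)\ge g_0(\mu)\ge1-1/e$, and we are done. Otherwise $\mu<\sqrt3$, so $G(\mathbf 1_S)\ge H(\mu)$.

Put $u=1-\theta$ and $b=1-2/e=0.264\ldots$, so that $1-1/e=(1+b)/2$. Since $\mu\ge1-u$, by Lemma 2 it suffices to show that

$$H(z)\ge\frac{1+b}2\min\Bigl(1,\frac{2z}{1+u+z}\Bigr)\qquad\text{for } z\ge1-u.$$

The minimum equals 1 from $z=1+u$ onward, and $H$ is increasing. So it is enough to prove

$$(1+u+z)\,\frac{H(z)}z\ge1+b\qquad\text{for }1-u\le z\le1+u. \tag{4}$$

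We will use the identity

$$\Bigl(1+\frac u{2+u}\Bigr)(1+b\theta^2)-(1+b)=\frac u{2+u}\bigl[1-4b+b(\theta^2+u^2)\bigr]\ge0. \tag{5}$$

The final inequality holds because $\theta^2+u^2\ge1/2$ and $b<2/7$.

*The range $1\le z\le1+u$.* Consider

$$\chi(z)=(1+z)\bigl(g_1(z)-(1+b)g_0(z)\bigr)=1-bz-(1+z)e^{-z}.$$

We have $\chi''=(1-z)e^{-z}\le0$ on $[1,2]$, while $\chi(1)=0$ and $\chi(2)>0.06$. Hence $\chi\ge0$ on $[1,2]$, and so $H\ge(1+b\theta^2)g_0$ there. The left side of (4) is then at least $\bigl(1+\frac u{1+z}\bigr)(1+b\theta^2)$. Since $1+z\le2+u$, inequality (5) applies.

*The range $1-u\le z\le1$.* The function
$$\frac{H(z)}z=\frac{1-\theta^2}{1+z}+\theta^2\int_0^1e^{-zs}\,ds$$
is convex. It therefore lies above its tangent at $z=1$, which is

$$\ell(z)=\frac{1+b\theta^2}2+(1-z)\Bigl(\frac{1-\theta^2}4+b\theta^2\Bigr).$$

The product $(1+u+z)\ell(z)$ is a concave quadratic, so we need only check the endpoints. At $z=1$ it equals $(1+u/2)(1+b\theta^2)$, which is at least $1+b$ by (5). At $z=1-u$ it equals

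$$1+b+u^2\Bigl[\frac{1+\theta}2-b(1+2\theta)\Bigr].$$

The bracket is nonnegative because $b<1/3$ and $\theta\le1$. This proves (4) and the theorem. ∎

### A.4 Proof of Theorem 4

*Proof sketch.* Rounding never decreases the sum of the certificates, so the output is worth at least the value of the relaxation. Theorem 3 shows that the relaxation retains a $1-1/e$ fraction of the value of every design.

**The quadratic certificate.** The polynomial (1) is multilinear and has nonpositive mixed derivatives. Let $q(j)=j-j(j-1)/(4T-2)$. Since $q(j+1)-q(j)=1-j/(2T-1)$, the maximum of $q$ over the nonnegative integers is $q(2T-1)=T$. Thus $q(j)\le\min(j,T)$.

Keep each displayed peptide of $S$ independently with probability $\gamma$, and let $N'$ count those kept. Pairwise independence gives

$$\Phi(\mathbf 1_S)=\mathbb E\,q(N')\le\mathbb E\min(N(S),T),$$

so (1) is a certificate. With $z=\gamma\mu(x)=\min(\mu(x),T)$, we also have
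$$\Phi(x)\ge z-\frac{z^2}{4T-2}\ge\frac{3T-2}{4T-2}\,z.$$

Taking $x=\mathbf 1_S$, and using Jensen's inequality for the upper bound, we find that every law of level 2 satisfies

$$\frac{3T-2}{4T-2}\min(\mu(\mathbf 1_S),T)\le\mathbb E\min(N(S),T)\le\min(\mu(\mathbf 1_S),T). \tag{6}$$

**The certificate for $T=1$.** The polynomial (2) is also multilinear with nonpositive mixed derivatives. If some $p\in S$ has credence 1, then $\Phi(\mathbf 1_S)\le1=\Pr[N(S)\ge1]$. Otherwise put $r=\sum_{p\in S}r_p$, so that $\Phi(\mathbf 1_S)=1-\mathbb Ee^{-\tau r}=r/(1+r)$.

Let $W$ be the sum of $1/(1-c_p)$ over the displayed peptides of $S$. At level 2, its mean and variance both equal $r$. For $r>0$, Cauchy–Schwarz gives
$$\Pr[N(S)\ge1]\ge\frac{(\mathbb EW)^2}{\mathbb EW^2}=\frac r{1+r}.$$
The case $r=0$ is trivial, so (2) is a certificate.

**Rounding.** A nonnegative combination of certificates is convex along each direction $\mathbf e_p-\mathbf e_q$. Each iteration of step 3 therefore makes another coordinate integral without decreasing $\Phi$. Since $\sum_px_p$ is an integer, a nonintegral $x$ always has two fractional coordinates. Starting from $x$, we thus obtain a $k$-set $\hat S$ with

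$$F(\hat S)\ge\Phi(\mathbf 1_{\hat S})\ge\Phi(x) \tag{7}$$

for every law of level 2. Below, $O$ is an optimal design under the true law. By monotonicity we may assume that $|O|=k$.

**Part 1.** The value of a single peptide depends only on its credences. By subadditivity, the best single peptide has value at least $F(O)/k$.

At level 2, maximize $\sum_{m,T}w(m)a_T\min(\mu_m(x),T)$ over the polytope of step 1. This is a linear program, and by (6) its value is at least $F(O)$. Round using (1) for every term, including those with $T=1$. By (7), the output has at least half the value of the program.

**Part 2.** Theorem 3 and the upper bound in (6) give $R(\mathbf 1_O)\ge(1-1/e)F(O)$, since $2/3>1-1/e$. The certificates in step 2 satisfy $\Phi(x)\ge R(x)$. With exact computation, (7) therefore gives

$$F(\hat S)\ge R(x)\ge R(\mathbf 1_O)\ge(1-1/e)F(O).$$

To obtain a polynomial time algorithm, fix an integer $J\ge4/\epsilon$. In both (2) and $G$, replace $\tau$ by $\tau'=\min(\lfloor J\tau\rfloor/J,\,J)$, which takes $J^2+1$ values. Since $\tau'\le\tau$, the modified polynomial (2) is still a certificate.

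For fixed $y$, we have $G(y)=\mathbb E\psi(\tau)$, where $\psi$ is nondecreasing and concave with $\psi(0)=0$. Memorylessness gives
$$\mathbb E\psi(\tau')\ge e^{-1/J}\,\mathbb E\psi(\min(\tau,J)).$$
Concavity gives
$$\mathbb E\bigl[\psi(\tau)-\psi(\min(\tau,J))\bigr]\le\psi(1)e^{-J}\le e^{1-J}\,\mathbb E\psi(\tau).$$
As $e^{1-J}\le1/J$, the replacement retains at least a $1-2/J$ fraction of $G$.

The relaxation is now an explicit concave function with polynomially many summands. The ellipsoid method maximizes it to exponentially small additive error in polynomial time, and the comparisons in step 3 can be made to the same accuracy. If $F(O)$ is nonzero, it is at least the value of the best single peptide, which is a positive rational number with polynomially many bits. The numerical errors can therefore be kept below $\epsilon F(O)/2$ in total.

**Part 3.** For a term with $T=1$ and $\mu>0$, use the notation of A.3 and put $s=\mu-\theta$. The second moment bound and Lemma 2 give

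$$\frac\mu{1+s}\le\Pr[N\ge1]\le\min\Bigl(1,\frac{2\mu}{2+s}\Bigr).$$

If $s\le2$, the ratio of the lower bound to the upper bound is at least $(2+s)/(2+2s)\ge2/3$. If $s\ge2$, the lower bound is itself at least $s/(1+s)\ge2/3$. For $T\ge2$, the two bounds in (6) are also within a factor of $2/3$. Terms with $\mu=0$ vanish.

Summing the lower bounds gives a function of the credences alone that lies between $\frac23F(S)$ and $F(S)$ for every $S$ and every law of level 3. Maximize it by enumeration. ∎

### A.5 Proof of Theorem 5

*Proof sketch.* Let $\sigma^2$ be the variance of the number of hits. Matching $t$ moments nearly fixes the characteristic function up to frequency about $\sqrt t/\sigma$. For $\sigma^2$ below a small multiple of $t$, this covers every frequency of an integer-valued variable. For larger variances, smoothing gives error $O(\sigma/t)$. The relative error is largest when $\sigma^2$ is of order $t$, where a parity example attains it.

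**Part 1.** Throughout, $C$ denotes an absolute constant that may change from line to line. Fix a term and a design. Let $X$ be the number of hits under the given law, and $Y$ the number under the independent law. They have the same first $t$ moments. In particular, they share a mean $\mu$ and a variance $\sigma^2\le\mu$. By (6), it suffices to prove

$$D:=\bigl|\mathbb E\min(X,T)-\mathbb E\min(Y,T)\bigr|\le Ct^{-3/2}\min(\mu,T). \tag{8}$$

For $t\le3$ this follows from (6). We may therefore assume that $t\ge4$ is even and that $\sigma>0$. Since the means agree,
$$2D=\bigl|\,\mathbb E|X-T|-\mathbb E|Y-T|\,\bigr|.$$

Bennett's bound $\mathbb Ee^{\lambda(Y-\mu)}\le\exp\bigl(\sigma^2(e^{|\lambda|}-1-|\lambda|)\bigr)$ provides an absolute constant $K$ such that

$$\frac{\lambda^t\,\mathbb E(Y-\mu)^t}{t!}\le\mathbb E\cosh(\lambda(Y-\mu))-1\le e^{K\lambda^2\sigma^2}-1\qquad(0\le\lambda\le2\pi).$$

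Choose $\kappa>0$ with $e^{4K\kappa^2}=4/3$, and set $B=\min(\pi,\kappa\sqrt t/\sigma)$. Let $\phi_X$ and $\phi_Y$ be the characteristic functions of $X$ and $Y$. Apply Taylor's theorem to the centered variables, and then the preceding bound with $\lambda=2B$. For $|\xi|\le B$, this gives

$$|\phi_X(\xi)-\phi_Y(\xi)|\le2\Bigl(\frac{|\xi|}{2B}\Bigr)^t\bigl(e^{4KB^2\sigma^2}-1\bigr)\le C\,(2/3)^t\sigma^2\xi^2. \tag{9}$$

The last step uses $(|\xi|/B)^t\le\xi^2/B^2$ and $e^z-1\le ze^z$.

*Case 1: $B=\pi$.* For every integer $j$, the Fejér kernel gives
$$|j|=\frac1{2\pi}\int_{-\pi}^{\pi}\frac{1-\cos j\xi}{1-\cos\xi}\,d\xi.$$
Together with (9), this yields $D\le C(2/3)^t\sigma^2$. In this case $\sigma^2\le\min(\mu,Ct)\le Ct\min(\mu,T)$, so (8) follows.

In the remaining cases $B<\pi$, and therefore $\mu\ge\sigma^2>\kappa^2t/\pi^2$.

*Case 2: $B<\pi$ and $T\le\mu/2$.* Both variables have fourth central moment at most $3\sigma^4+\sigma^2$. By Markov's inequality, each is below $T$ with probability at most $16(3\mu^{-2}+\mu^{-3})\le C/t^2$. Hence $D\le CT/t^2$, which gives (8).

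*Case 3: $B<\pi$ and $T>\mu/2$.* Let $Z$ be independent of $X$ and $Y$, with density proportional to $(\sin(z/4)/z)^4$. It is symmetric, its characteristic function vanishes outside $[-1,1]$, and $\Pr[|Z|>z]\le C/z^3$. The identity $|v|=\frac1\pi\int_{\mathbb R}(1-\cos v\xi)\,\xi^{-2}\,d\xi$ and (9) give

$$\bigl|\,\mathbb E|X-T+Z/B|-\mathbb E|Y-T+Z/B|\,\bigr|\le C(2/3)^t\sigma^2B\le C\sigma/t. \tag{10}$$

It remains to remove the smoothing. By the symmetry of $Z$, every real $v$ satisfies

$$0\le\mathbb E|v+Z/B|-|v|=\frac1B\,\mathbb E(|Z|-B|v|)^+\le\frac C{B(1+B^2v^2)}. \tag{11}$$

Esseen's inequality (Esseen 1968) states that a real random variable $W$ lies in any given interval of length $1/B$ with probability at most $CB^{-1}\int_{-B}^B|\phi_W|$. For $|\xi|\le\pi$, independence gives
$$|\phi_Y(\xi)|\le e^{-\sigma^2(1-\cos\xi)}\le e^{-2\sigma^2\xi^2/\pi^2}.$$
Combining these facts with (9), each of $X$ and $Y$ lies in any such interval with probability at most

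$$\frac C{B\sigma}+C(2/3)^t\sigma^2B^2\le\frac C{\sqrt t}.$$

Sum (11) over consecutive intervals of length $1/B$. This shows that smoothing changes each expectation in (10) by at most $C/(B\sqrt t)\le C\sigma/t$. Hence
$$D\le\frac{C\sigma}t\le\frac{C\mu}{\sigma t}\le C\mu\,t^{-3/2}.$$
Since $\mu\le2\min(\mu,T)$ in this case, (8) follows.

**Part 2.** Let $k$ be the even member of $\{t+1,t+2\}$, and let $T=k/2$. Take one genotype of weight 1, the utility $U_T$, and $k+1$ peptides of credence $1/2$.

Choose a $k$-set $O$ uniformly at random. Let the displays be independent fair coins conditioned on $N(O)\equiv T\pmod2$. Every set of peptides that does not contain $O$ has fully independent displays, so this law has level $t$.

Let $V$ be the value of a $k$-set under independence. Every design other than $O$ has value at most $V$. The conditioned law has density $1+(-1)^{N(O)+T}$ with respect to the independent law, so

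$$F(O)-V=2^{-k}\sum_{j=0}^k(-1)^{j+T}\binom kj\min(j,T)=2^{-k}\binom{k-2}{T-1}.$$

The last equality follows by summing by parts twice, since the second forward difference of $\min(j,T)$ is $-1$ at $j=T-1$ and zero elsewhere. By Stirling's formula, this gap is $\Omega(k^{-1/2})$.

The algorithm's input does not depend on $O$. There is therefore a choice of $O$ that it returns with probability at most $1/(k+1)$. For that law its expected loss is $\Omega(k^{-1/2})$, while $F(O)\le k/2$. Its ratio is thus $1-\Omega(t^{-3/2})$. ∎
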